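\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Weighted reconstruction with non-Gaussian constraints via the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of the theorem of Liu and Liang that the Restricted Isometry Property (RIP$_{p,q}$) of order $2s$ guarantees stable and robust reconstruction by Weighted Basis Pursuit Dequantization ($\omega$-BPDQ$_p$). The duality mapping, the smoothness inequality of $\ell_p$, the near-orthogonality lemma and the block decomposition are replaced by an averaging argument and one linear identity. The original statement omits a restriction on the RIP constants, which its proof uses and without which it is false. We prove the theorem under a weaker restriction, which does not depend on $p$ and allows every $1\leqslant p\leqslant\infty$. The same argument yields the Weighted Robust Null Space Property ($\omega$-RNSP$_{p,q}$).
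\end{abstract}

\section{Introduction}

Compressive sensing seeks to recover a nearly sparse signal $x$ from measurements $y=\Phi x+n$, where $\Phi$ is an $m\times N$ matrix with $m<N$ and $n$ is noise \cite{donoho,crt}. An estimate $\widetilde T$ of the support can be exploited by giving the weight $\omega_i=\theta<1$ to its indices and the weight $\omega_i=1$ to the others \cite{fmsy}. For quantization noise, Jacques, Hammond and Fadili \cite{jhf} proposed measuring the residual in $\ell_p$ with $p>2$. Liu and Liang \cite{ll} combined these ideas in the $\omega$-BPDQ$_p$ model
\begin{equation}\label{model}
\min_{z}\|z\|_{\omega,1}\ \text{ subject to }\ \|\Phi z-y\|_p\leqslant\epsilon,
\end{equation}
where $\|z\|_{\omega,1}=\sum_i\omega_i|z_i|$. Their main result \cite[Theorem II.2]{ll} bounds the $\ell_q$ error of \eqref{model} under RIP$_{p,q}$ of order $2s$, for $p,q\in[2,\infty)$.

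The proof in \cite{ll} follows \cite{jhf}, which carries an argument of Cand\`es \cite{candes} from $\ell_2$ to $\ell_p$. It uses a duality mapping in place of the inner product, deduces near-orthogonality from the smoothness of $\ell_p$, and sums this estimate over sorted blocks of the error. The older argument of \cite{crt} needs no smoothness, and its extension to other norms is folklore \cite{agr,dlr}. However, it does not reach order $2s$. With weights and blocks of length $k$, it requires the ratio of the upper and lower RIP bounds of order $s+k$ to be less than $\theta(k/s)^{1-1/q}$, which forces $k>s$.

In this work, we show that the triangle inequality is enough at order $2s$. Let $h$ be the error and let $S$ index its $s$ largest entries. Instead of $h_S=h-h_{S^c}$, we use
\begin{equation}\label{idea}
(1+t)h_S=th+(h_S-th_{S^c}).
\end{equation}
The left side grows linearly in $t$. The vector in parentheses is an average of $2s$-sparse vectors whose $\ell_q$ norms grow only to order $t^q$, because their two parts have disjoint supports. This difference absorbs the RIP constants.

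Writing $h_{S^c}$ as an average of sparse vectors, and applying the RIP to $h_S$ plus a multiple of each, are ideas of Cai and Zhang \cite{cz}. They conclude with an identity for squared Euclidean norms, which is not available in $\ell_p$. Our contribution is to conclude with \eqref{idea}.

Section \ref{sec:rip} contains the complete proof (see Theorem \ref{main}). In Section \ref{sec:cond}, we show that some restriction on the RIP constants must be added to the statement in \cite{ll}, and that ours holds whenever the one needed by the proof in \cite{ll} does (see Propositions \ref{need} and \ref{compare}). Section \ref{sec:nsp} treats the null space property.

We use the following notation. Scalars are either all real or all complex. We write $[N]=\{1,\ldots,N\}$ and fix an integer $1\leqslant s\leqslant N$. For $S\subset[N]$, the vector $z_S$ is obtained from $z$ by setting the entries in the complement $S^c$ to zero. A vector is $s$-sparse if it has at most $s$ nonzero entries. The exponent conjugate to $q$ is $q^*=q/(q-1)$.

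\section{Reconstruction Guarantees for $\omega$-BPDQ$_p$}

Throughout this section, $\theta\in(0,1]$ and $\omega\in[\theta,1]^N$ are arbitrary, $x$ is any vector with $\|\Phi x-y\|_p\leqslant\epsilon$, and $\hat x$ is any solution of \eqref{model}.

\subsection{RIP$_{p,q}$}\label{sec:rip}

\begin{definition}[RIP$_{p,q}$, see Definition 1 in \cite{jhf}]
Fix a normalization $\mu_{p,q}>0$. The matrix $\Phi$ has RIP$_{p,q}$ of order $k$ with constant $\delta_k\in[0,1)$ if every $k$-sparse $z$ obeys
\[
(1-\delta_k)^{1/q}\|z\|_q\leqslant\frac{\|\Phi z\|_p}{\mu_{p,q}}\leqslant(1+\delta_k)^{1/q}\|z\|_q .
\]
\end{definition}

Order $2s$ implies order $s$ with some $\delta_s\leqslant\delta_{2s}$, and the choice $\delta_s=\delta_{2s}$ is always allowed. The distance of $x$ from the sparse vectors is measured by
\begin{equation}\label{sigma}
\sigma_s(x)_{\omega,1}=\min_{|T|=s}\|x_{T^c}\|_{\omega,1}.
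\end{equation}
Here sparsity is counted by cardinality, as in the proofs of \cite{ll}; see also \cite[Example 2.5]{ll2}.

\begin{theorem}\label{main}
Let $p\in[1,\infty]$ and $q\in(1,\infty)$. Suppose that $\Phi$ has RIP$_{p,q}$ of order $2s$ and
\begin{equation}\label{cond}
\kappa:=\Big(\frac{1+\delta_{2s}}{1-\delta_s}\Big)^{1/q}\big(1+\theta^{q^*}\big)^{-1/q^*}<1 .
\end{equation}
Then
\begin{equation}\label{bound}
\|\hat x-x\|_q\leqslant A\frac{\epsilon}{\mu_{p,q}}+Bs^{1/q-1}\sigma_s(x)_{\omega,1},
\end{equation}
where
\[
A=\frac{1+1/\theta}{(1-\kappa)(1-\delta_s)^{1/q}},\qquad B=\frac{2(1+1/\theta)}{1-\kappa}.
\]
\end{theorem}

The only auxiliary fact is a form of the sparse representation lemma of \cite{cz,xx}, which is also phrased with expectations in \cite{zhang}. We prove it by Madow's systematic sampling \cite{madow}.

\begin{lemma}[cf. Lemma 1.1 in \cite{cz}]\label{avg}
If $\|v\|_\infty\leqslant M$ and $\|v\|_1\leqslant sM$, then $v=\mathbb Eu$ for a random $s$-sparse vector $u$ with $\operatorname{supp}(u)\subset\operatorname{supp}(v)$ and $\|u\|_\infty\leqslant M$.
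\end{lemma}

\begin{proof}
We may assume $M>0$. Place half-open intervals $I_j$ of lengths $|v_j|/M\leqslant1$ end to end in $[0,s)$, and draw $\tau$ uniformly from $[0,1)$. Set $u_j=Mv_j/|v_j|$ if $I_j$ contains one of the points $\tau,\tau+1,\ldots,\tau+s-1$, and $u_j=0$ otherwise. At most $s$ intervals contain such a point, and $I_j$ does so with probability $|v_j|/M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $h=\hat x-x$ and $\sigma=\sigma_s(x)_{\omega,1}$, and let $T$ attain the minimum in \eqref{sigma}. Since $x$ is feasible, $\|\Phi h\|_p\leqslant2\epsilon$ and
\begin{equation}\label{cone}
0\geqslant\|x+h\|_{\omega,1}-\|x\|_{\omega,1}\geqslant\|h_{T^c}\|_{\omega,1}-\|h_T\|_{\omega,1}-2\sigma .
\end{equation}
Let $S$ index $s$ entries of $h$ of largest modulus, and set $R=\|h_S\|_q+2s^{1/q-1}\sigma$. By \eqref{cone} and H\"older's inequality,
\[
\theta\|h_{S^c}\|_1\leqslant\theta\|h_{T^c}\|_1\leqslant\|h_T\|_1+2\sigma\leqslant s^{1-1/q}R .
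\]
Also $\theta\|h_{S^c}\|_\infty\leqslant s^{-1/q}\|h_S\|_q\leqslant s^{-1/q}R$. Lemma \ref{avg} with $M=s^{-1/q}R$ therefore gives $\theta h_{S^c}=\mathbb Eu$, where $u$ is $s$-sparse, vanishes on $S$, and satisfies $\|u\|_q\leqslant R$.

Take $t=\theta^{q^*}\leqslant1$, so that $(t/\theta)^q=t$. The vector $w=h_S-(t/\theta)u$ is $2s$-sparse, and
\begin{gather*}
\|w\|_q^q=\|h_S\|_q^q+t\|u\|_q^q\leqslant(1+t)R^q,\\
(1+t)h_S=th+\mathbb Ew .
\end{gather*}
Apply $\Phi$ to the last identity. With $a=\mu_{p,q}(1-\delta_s)^{1/q}$ and $b=\mu_{p,q}(1+\delta_{2s})^{1/q}$, the triangle inequality and RIP$_{p,q}$ give
\[
(1+t)a\|h_S\|_q\leqslant t\|\Phi h\|_p+b(1+t)^{1/q}R .
\]
Dividing by $(1+t)a$ and using $t/(1+t)\leqslant1/2$, we obtain
\begin{equation}\label{key}
\|h_S\|_q\leqslant\frac{\|\Phi h\|_p}{2a}+\kappa R .
\end{equation}
Hence $(1-\kappa)R\leqslant\epsilon/a+2s^{1/q-1}\sigma$. This proves \eqref{bound}, because $\|h\|_q\leqslant\|h_S\|_q+\theta^{-1}\mathbb E\|u\|_q\leqslant(1+1/\theta)R$.
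\end{proof}

\begin{remark}
The proof works with any norm in place of $\|\cdot\|_p$. In particular it covers $p=\infty$, which the method based on smoothness cannot reach; see \cite[Section IV]{jhf} and \cite[Remark II.4]{ll}.
\end{remark}

\subsection{The restriction on the RIP constants}\label{sec:cond}

This subsection compares Theorem \ref{main} with \cite[Theorem II.2]{ll} and is not needed for the proof. The latter is printed with no restriction on $\delta_{2s}$, but one is unavoidable.

\begin{proposition}\label{need}
Let $p=q=2$, and let $k>s\geqslant2$ be integers with $\theta<s/k$. There are a weight $\omega\in\{\theta,1\}^N$ and a matrix with $\delta_{2s}=s/k$ for which no constants $A,B$ make \eqref{bound} valid for all $x$, $y$ and $\epsilon>0$.
\end{proposition}

\begin{proof}
Let $N=s+k$, and let the rows of $\Phi$ be an orthonormal basis of the hyperplane orthogonal to $\mathbf 1=(1,\ldots,1)$. For $2s$-sparse $z$,
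\[
\Big(1-\frac{2s}{N}\Big)\|z\|_2^2\leqslant\|z\|_2^2-\frac{|\sum_iz_i|^2}{N}=\|\Phi z\|_2^2\leqslant\|z\|_2^2 .
\]
This is RIP$_{2,2}$ with $\mu_{2,2}^2=k/N$ and $\delta_{2s}=s/k$. Take $x=\mathbf 1_{[s]}$ and $y=\Phi x$, with weight $1$ on $[s]$ and $\theta$ elsewhere. The vector $x-\mathbf 1$ is feasible, so $\|\hat x\|_{\omega,1}\leqslant\theta k$. Thus $\|\hat x-x\|_{\omega,1}\geqslant s-\theta k>0$ for every $\epsilon$, while the right side of \eqref{bound} tends to $0$ with $\epsilon$.
\end{proof}

In \cite{ll}, the restriction enters just before inequality (16), where a multiple of $\|h_S\|_q$ is moved to the left side. That step requires
\begin{equation}\label{old}
C_{p,q}<\theta^2\varphi(1-\delta_{2s}),\qquad\varphi(\xi):=\xi^{2/q}.
\end{equation}
Here $C_{p,q}$ is the constant of \cite[Lemma II.3]{ll} for supports of sizes $2s$ and $s$:
\begin{align*}
C_{p,q}^2={}&\big[\varphi(1+\delta_{2s})-\varphi(1-\delta_{3s})\big]\\
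&\times\big[(p-1)\varphi(1+\delta_s)-\varphi(1-\delta_{3s})\big].
\end{align*}
We have corrected a sign in this formula: the minimization in that lemma produces $1-\delta_{s+s'}$ where $1+\delta_{s+s'}$ is printed.

\begin{proposition}\label{compare}
Let $p,q\in[2,\infty)$ and $0\leqslant\delta_s\leqslant\delta_{2s}\leqslant\delta_{3s}<1$. Then \eqref{old} implies \eqref{cond}.
\end{proposition}

\begin{proof}
Put $D=\varphi(1+\delta_{2s})-\varphi(1-\delta_s)\geqslant0$. The first factor of $C_{p,q}^2$ is at least $D$. The second is at least $\varphi(1+\delta_s)-\varphi(1-\delta_{2s})$, which is at least $D$ because $\varphi$ is concave. Hence $D\leqslant C_{p,q}<\theta^2\varphi(1-\delta_s)$. Since $q^*\leqslant2$, it follows that
\[
\Big(\frac{1+\delta_{2s}}{1-\delta_s}\Big)^{1/q}<(1+\theta^2)^{1/2}\leqslant\big(1+\theta^{q^*}\big)^{1/q^*}.\qedhere
\]
\end{proof}

\begin{remark}
Suppose that $q=2$ and all the RIP constants equal $\delta$. Then \eqref{cond} reads $\delta<\theta^2/(2+\theta^2)$ for every $p$. Condition \eqref{old} is the same for $p=2$, and forces $\delta<\theta^4/(2p-4)$ for $p>2$. In the special case $p=q=2$, arguments that use the inner product give better thresholds; see \cite{candes,cz} for $\theta=1$ and \cite[Theorem 3.7]{ll2} for $\theta<1$. We have not optimized $A$ and $B$.
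\end{remark}

\subsection{$\omega$-RNSP$_{p,q}$}\label{sec:nsp}

\begin{definition}[$\omega$-RNSP$_{p,q}$, see Definition II.5 in \cite{ll}]
The matrix $\Phi$ has $\omega$-RNSP$_{p,q}$ of order $s$ with constants $\rho\in(0,1)$ and $\gamma>0$ if
\begin{equation}\label{nsp}
\|h_T\|_q\leqslant\rho s^{1/q-1}\|h_{T^c}\|_{\omega,1}+\gamma\|\Phi h\|_p
\end{equation}
for every vector $h$ and every $T\subset[N]$ with $|T|\leqslant s$.
\end{definition}

For completeness we include the guarantee under this property, \cite[Theorem II.6]{ll}. Its proof is the standard one \cite[Theorem 4.25]{fr} with weights inserted.

\begin{theorem}
Let $p,q\in[1,\infty]$, assume \eqref{nsp}, and put $K=4(\rho+1/\theta)/(1-\rho)$. Then for $1\leqslant r\leqslant q$,
\[
\|\hat x-x\|_r\leqslant(K+2)\gamma s^{1/r-1/q}\epsilon+Ks^{1/r-1}\sigma_s(x)_{\omega,1}.
\]
\end{theorem}

\begin{proof}
Take $h,\sigma,T,S$ as in the proof of Theorem \ref{main}, and put $E=\gamma s^{1-1/q}\epsilon$. H\"older's inequality and \eqref{nsp} give $\|h_T\|_{\omega,1}\leqslant\rho\|h_{T^c}\|_{\omega,1}+2E$. Together with \eqref{cone}, this bounds both $\|h_T\|_{\omega,1}$ and $\|h_{T^c}\|_{\omega,1}$ by $2(\sigma+E)/(1-\rho)$. Applying \eqref{nsp} to $S$, and using $\|h_{S^c}\|_\infty\leqslant\|h\|_1/s$, we get
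\begin{align*}
\|h_S\|_r&\leqslant s^{1/r-1/q}\|h_S\|_q\leqslant s^{1/r-1}(\rho\|h\|_{\omega,1}+2E),\\
\|h_{S^c}\|_r&\leqslant\|h_{S^c}\|_\infty^{1-1/r}\|h\|_1^{1/r}\leqslant s^{1/r-1}\theta^{-1}\|h\|_{\omega,1}.
\end{align*}
Add these and insert $\|h\|_{\omega,1}\leqslant4(\sigma+E)/(1-\rho)$.
\end{proof}

Finally, the implication between the two properties, \cite[Theorem II.10]{ll}, follows from \eqref{key}.

\begin{theorem}
Under the hypotheses of Theorem \ref{main}, $\Phi$ has $\omega$-RNSP$_{p,q}$ of order $s$ with
\[
\rho=\kappa,\qquad\gamma=\frac{1}{2\mu_{p,q}(1-\delta_s)^{1/q}(1-\kappa)}.
\]
\end{theorem}

\begin{proof}
Let $h$ be any vector, and let $S$ index $s$ of its entries of largest modulus. The derivation of \eqref{key} used only the bounds $\|h_S\|_q\leqslant R$ and $\theta\|h_{S^c}\|_1\leqslant s^{1-1/q}R$. So \eqref{key} holds with
\[
R=\max\big\{\|h_S\|_q,\ \theta s^{1/q-1}\|h_{S^c}\|_1\big\}.
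\]
Whichever term attains the maximum, we obtain
\[
\|h_S\|_q\leqslant\kappa s^{1/q-1}\theta\|h_{S^c}\|_1+\gamma\|\Phi h\|_p .
\]
If $|T|\leqslant s$, then $\|h_T\|_q\leqslant\|h_S\|_q$ and $\theta\|h_{S^c}\|_1\leqslant\|h_{T^c}\|_{\omega,1}$, which gives \eqref{nsp}.
\end{proof}

\end{document}
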